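# The Exact Sample Threshold of Iterative Methods for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed linear regression (MLR), each of $n$ samples is a linear measurement of one of $m$ unknown vectors in $\mathbb R^d$. Iterative least trimmed squares (ILTS) recovers a component from about $md$ samples if it starts close to that component. We determine how many samples iterative methods need when no starting point is given.

Let the features be Gaussian and let $n/d\to\alpha$. For every fixed choice of mixing weights and of the Gram matrix of linearly independent components, we identify a sharp threshold $\alpha^\star$. If $\alpha>\alpha^\star$, a single polynomial-time algorithm, told nothing about the instance, recovers all components exactly, and $d^{o(1)}$ matrix–vector products suffice for vanishing error. If $\alpha<\alpha^\star$, every algorithm that reads the features through $o(d/\log d)$ adaptive matrix–vector products fails, however much it computes.

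For $m$ orthonormal components of equal weight, with $m$ large, $\alpha^\star=\frac18\big(m-3+\sqrt{(m+1)^2+8}\big)^2\approx m^2/2$. For every instance with equal weights, $\alpha^\star\le(m+2)^2$.

## 1 Introduction

A noiseless linear regression in $d$ dimensions is solved by $d$ samples. In **mixed linear regression**, each sample comes from one of $m$ regressions, and we are not told which. With Gaussian features, $d+1$ samples from each component still determine the answer. A balanced mixture is therefore identifiable from about $md$ samples, but only by searching over subsets.

Shen and Sanghavi [17] studied a cheap substitute for this search. **Iterative least trimmed squares** keeps the samples with the smallest current residuals, fits them by least squares, and repeats. They showed local convergence from $\tilde O(md)$ samples, which is nearly optimal in both $m$ and $d$. Their global algorithm assumes an estimate of the span of the components, and the sample cost of that estimate was left undetermined.

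We find the exact cost of going from local to global recovery. The answer covers gradient versions of ILTS, alternating minimization and EM, as well as matrix and tensor power iterations, message passing, and any combination of these. All of them touch the feature matrix $X$ only through products $Xv$ and $X^\top a$.

The candidate answer comes from the state evolution of approximate message passing (AMP). Two obstacles separate that recursion from a theorem about recovery. First, AMP can stall at an unstable fixed point, possibly after it has learned part of the signal. Earlier analyses move it on with side information that a real algorithm does not have. Second, its optimality was known for a bounded number of Lipschitz iterations, a class that excludes even the power method. We remove both obstacles.

**Main contributions and outline:**

- **Section 3** defines $\alpha^\star$ by a finite-dimensional variational formula.
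- **Theorem 4** in **Section 4** shows that ILTS converges locally as soon as the target component has $(1+\epsilon)d$ samples. This is the identifiability limit.
- **Theorem 7** in **Section 5** gives exact recovery above $\alpha^\star$, with no initialization or side information. **Theorem 8** proves the matching lower bound for $o(d/\log d)$ products, with no complexity assumption. Both rest on an exact description of what an adaptive product reveals.
- **Theorem 9** in **Section 6** evaluates $\alpha^\star$. For many orthonormal components the transition is all-or-nothing: above it recovery is exact, and below it no such algorithm correlates with any difference of two components.

## 2 Related Work

**Mixed linear regression.** Global guarantees have been obtained by tensor decomposition [21], moment descent [14, 7] and covering arguments [10]. Cao, Qi and Wang [5] recently achieved exact recovery with samples and time polynomial in both $d$ and $m$; their polynomial is large and not optimized. These results allow $m$ to grow with $d$. We fix $m$ and determine the sample size up to a factor $1+o(1)$. Table 1 compares the guarantees.

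| | setting | guarantee | samples |
|---|---|---|---|
| [21] | well-conditioned | global | $\tilde O(m^{10}d)$ |
| [7] | separated | global | $\tilde O(d)\,e^{\tilde O(\sqrt m)}$ |
| [5] | arbitrary | global | $\mathrm{poly}(d,m)$ |
| [17] | separated, with corruptions | local | $\tilde O(md)$ |
| This paper | any fixed Gram matrix | local | $(1+\epsilon)md$ |
| This paper | any fixed Gram matrix | global | $(1+\epsilon)(m+2)^2d$ |
| This paper | linearly independent | global, with matching lower bound | $(1\pm\epsilon)\alpha^\star d$ |

*Table 1: Noiseless MLR with Gaussian features and equal weights.*

**Message passing and spectral methods.** The map $\Gamma\mapsto I+\alpha F(\Gamma)$ used below is the state evolution of Bayes-optimal AMP, and it is not new. Tan and Venkataramanan [19] derived it for MLR. Aubin et al. [1] found a similar specialization transition in committee machines. Troiani et al. [20] studied thresholds of multi-index models using AMP with vanishing side information.

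Spectral methods can leave the initial uninformative fixed point [12, 8] and can initialize AMP in single-index models [15]. Li, Fan and Wei [13] analyze randomly initialized AMP for $\mathbb Z_2$ synchronization. Our algorithm leaves every unstable fixed point that it meets, always on the same samples, and continues to exact recovery.

**Lower bounds.** Celentano, Montanari and Wu [6] and Montanari and Wu [16] proved that AMP is optimal among first-order methods with a bounded number of Lipschitz iterations. Matrix–vector lower bounds are known for PCA [18] and linear systems [9]. We use the Gaussian conditioning of [4, 2] and an orthogonalization in the spirit of [11, 16]. A change of measure then lets us handle nearly linearly many arbitrary queries.

## 3 Problem Setup and Preliminaries

Fix $m\ge2$, weights $\tau_1\ge\dots\ge\tau_m>0$ summing to one, and a matrix $G$. For each large $d$, let $\theta_1,\dots,\theta_m\in\mathbb R^d$ be distinct vectors with Gram matrix $G$. We observe $n$ independent samples
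$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\langle x_i,\theta_{J_i}\rangle,\qquad \Pr[J_i=j]=\tau_j,$$
where the hidden label $J_i$ is independent of $x_i$. The matrix $X$ has rows $x_i^\top$.

We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Constants may depend on $(m,\tau,G,\alpha)$. "With high probability" (w.h.p.) means with probability tending to one, and random $o(\cdot)$ terms are meant in probability. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and use standard Gaussian concentration and net bounds [22].

### 3.1 Preliminaries

**Definition 1 (product algorithm).** A product algorithm with budget $T$ receives $y$ and may adaptively request $T$ products of the form $Xv$ or $X^\top a$. It may be randomized, and its other computation is unrestricted.

Components can be found one at a time. We therefore consider each nonempty set $A\subseteq[m]$ of components that are still unknown.

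Let $\mathcal K_A=\mathrm{span}\{\theta_l:l\notin A\}$. Let $U\in\mathbb R^{d\times k}$ be an orthonormal basis of the orthogonal complement of $\mathcal K_A$ within the span of all components. Put $u_j=U^\top\theta_j$ and $z=U^\top x$. The *extended response* of a sample is
$$Y=\big(\mathbf 1\{J\in A\},\ y,\ (\langle x,\theta_l\rangle)_{l\notin A}\big).$$
Almost surely it can be computed from the sample and the known components. If $J=j\in A$, then $y=y^0_j+\langle u_j,z\rangle$, where $y_j^0$ is a fixed linear function of the last block of $Y$. Call $A$ *proper* if $u_j\ne0$ for all $j\in A$.

**Definition 2 (information matrix).** Let $A$ be proper and $\Gamma\succeq I_k$. Write $z=\omega+\Gamma^{-1}w$, with $\omega\sim\mathcal N(0,I-\Gamma^{-1})$ and $w\sim\mathcal N(0,\Gamma)$ independent. Define
$$\eta(Y,\omega;\Gamma)=\mathbb E[w\mid Y,\omega],\qquad F_A(\Gamma)=\mathbb E[\eta\eta^\top],\qquad \sigma_j^2(\Gamma)=u_j^\top\Gamma^{-1}u_j .$$

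Here $\Gamma$ is the precision to which $U$ is known, and $\omega$ is the predictable part of $z$. The matrix $F_A$ is the Fisher information that one sample carries about $\omega$. The remaining error on component $j$ is $\sigma_j$.

**Definition 3 (threshold).** An *$\alpha$-barrier* for $A$ is a matrix $\Gamma\succeq I$ with $\Gamma\succ I+\alpha F_A(\Gamma)$. Define
$$\alpha_A=\sup\{\alpha:\text{an $\alpha$-barrier for $A$ exists}\},\qquad \alpha^\star=\max_{A\text{ proper}}\alpha_A .$$

If the components are linearly independent, then $\{j\}$ is proper and $F_{\{j\}}(\Gamma)=\tau_j\Gamma$. Hence $\alpha^\star\ge1/\tau_m$ in that case.

## 4 ILTS and Local Analysis

Given a starting point $\theta^0$ and parameters $r,\kappa$, define the *pool* $\{i:|y_i-\langle x_i,\theta^0\rangle|\le\sqrt r\}$. We run ILTS inside the pool. Each iteration discards the $\lfloor\kappa n\rfloor$ pool samples with the largest current absolute residuals, and fits the rest by least squares. All proofs are in the appendices.

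**Theorem 4 (local recovery).** Suppose $\alpha\tau_j>1$. There are constants $r,\kappa>0$ such that w.h.p., simultaneously for all $\theta^0$ with $\|\theta^0-\theta_j\|\le2r$, ILTS equals $\theta_j$ after $O(\log d)$ iterations.

The guarantee is uniform, so $\theta^0$ may be computed from the same samples. This matters because splitting the data would lose a constant factor.

## 5 The Global Algorithm and Its Analysis

### 5.1 What a product reveals

Fix a proper $A$ and write $F=F_A$. In this subsection the other components and the extended responses are known. The matrix $X$ now denotes the features restricted to $\mathcal K_A^\perp$, whose dimension we still call $d$. The frame $U$ is uniformly random, and $Z=XU$.

We organize products into *steps* of two kinds.

- A **left step** chooses a unit vector $a_t$ orthogonal to the earlier $a_s$. It sets $v_t=\Pi_{t-1}^\perp X^\top a_t/\|\Pi_{t-1}^\perp X^\top a_t\|$ and computes $Xv_t$.
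- A **right step** chooses a unit vector $v_t$ orthogonal to the earlier $v_s$. It computes $Xv_t$ and sets $a_t=0$.

Here $P_t$ and $\Pi_t$ project onto the spans of $a_1,\dots,a_t$ and of $v_1,\dots,v_t$. The vector $X^\top a_s$ lies in the span of $v_1,\dots,v_s$, with known coordinates $\langle a_s,Xv_{s'}\rangle$. So any product can be answered using at most one new step.

Define
$$\Sigma_t=U^\top\Pi_t^\perp U,\qquad \Gamma_t=\Sigma_t^{-1},\qquad W_t=X\Pi_t^\perp U\,\Gamma_t,\qquad c_t=U^\top v_t .$$
Then $\sigma_j(\Gamma_t)$ is the distance from $\theta_j$ to $\mathcal K_A+\mathrm{span}(v_1,\dots,v_t)$.

The *history* $\mathcal F_t$ consists of $Z$, the extended responses, the algorithm's randomness, and the variables $(v_s,h_s,\chi_s,g_s)_{s\le t}$ of the next lemma.

**Lemma 5 (exact recursion).** Suppose each query is determined by the history. There are $\chi_t^2\sim\chi^2_{d-k-t+1}$, $g_t\sim\mathcal N(0,I_n)$ and $\xi_t\sim\mathcal N(0,I_k)$, independent of each other and of $\mathcal F_{t-1}$, with the following property.

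Put $h_t=W_{t-1}^\top a_t$ in a left step and $h_t=\Gamma_{t-1}^{1/2}\xi_t$ in a right step. Put $b_t=h_t/\chi_t$, $\gamma_t=(1+b_t^\top\Sigma_{t-1}b_t)^{-1/2}$ and $N_t=\chi_t/\gamma_t$. Then
$$\Gamma_t=\Gamma_{t-1}+b_tb_t^\top,\qquad W_t=W_{t-1}-(\chi_ta_t+P_t^\perp g_t)\,b_t^\top, \tag{1}$$
$$Xv_t=N_ta_t+\gamma_tP_t^\perp(W_{t-1}\Sigma_{t-1}b_t+g_t),\qquad c_t=\gamma_t\Sigma_{t-1}b_t. \tag{2}$$
In a left step, given $\mathcal F_{t-1}$, $\chi_t$ and $g_t$, the vector $v_t$ is uniform among unit vectors orthogonal to the earlier $v_s$.

So each step is a Gaussian observation of $Z$ along a vector $b_t\in\mathbb R^k$. Define
$$\bar W_t=Z-\sum_{s\le t}g_sb_s^\top,\qquad \Omega_t=Z-\bar W_t\Sigma_t,$$
with rows $w_{t,i}$ and $\omega_{t,i}$. Let $M_t$ have rows $\eta(Y_i,\omega_{t,i};\Gamma_t)$, and put
$$\Delta(\Gamma)=I+\alpha F(\Gamma)-\Gamma .$$

Call a run *admissible* if it has $T=o(d/\log d)$ steps, its queries are determined by the history, and it always coincides with one of $e^{o(d)}$ product algorithms fixed in advance. The last condition allows a small amount of advice about hidden quantities.

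**Lemma 6 (no query beats the posterior mean).** Fix $L$. In an admissible run the following hold, uniformly over all $t$ with $\operatorname{tr}\Gamma_t\le L$.

(a) Let $f$ be continuous with at most quadratic growth. Then $\frac1n\sum_if(Y_i,\omega_{t,i},w_{t,i},\Gamma_t)$ is within $o(1)$ of its expectation under Definition 2 with $\Gamma=\Gamma_t$.

(b) $\|P_{t+1}(\bar W_t-M_t)\|=o(\sqrt n)$.

(c) $\frac1dM_t^\top P_t^\perp M_t=\Delta(\Gamma_t)+o(1)$, and $\Gamma_{t+1}\preceq I+\alpha F(\Gamma_t)+o(1)I$.

(d) $\big\|\Omega_t-\sum_{s\le t}Xv_sc_s^\top+\sqrt d\sum_{s\le t}a_sb_s^\top\Sigma_t\big\|=o(\sqrt n)$.

### 5.2 The algorithm

The algorithm uses only left steps, grouped into phases. To *query* a vector means to orthogonalize it against the earlier $a_s$, normalize it, and use it in a left step. Each phase starts from an approximation $\hat\Omega$ of $\Omega_t$, formed by Lemma 6(d). There are two kinds of phase.

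- A **score phase** queries the single vector $(f(Y_i,\hat\omega_i))_i$, for a scalar function $f$.
- An **amplification phase** uses a function $\Phi$ with values in $p\times p$ matrices. It fixes the diagonal matrices $D_{cc'}=\mathrm{diag}(\Phi_{cc'}(Y_i,\hat\omega_i))$ and runs in rounds of $p$ queries. Round $0$ queries a *seed* of $p$ independent Gaussian vectors. Let $o_1,\dots,o_p$ be the vectors $P_s^\perp Xv_s$ from one round. The next round queries $\sum_{c'}D_{cc'}o_{c'}$ for $c=1,\dots,p$.

An *advice string* specifies the phases, their functions, their numbers of rounds, and a choice among $\lceil\log\log d\rceil$ seeds for each. It also gives rounded coefficients for $\hat\Omega$ and for a final linear combination $\theta^0$, together with $r$ and $\kappa$.

Functions are bounded and are built from affine maps with rational coefficients, $\min$ and $\max$. Such functions are Lipschitz and dense in $L^2$. The advice is short enough to enumerate.

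> **Algorithm 1 (global recovery).**
> 1. Hold out $\lceil\sqrt d\rceil$ samples, and set $\mathcal R=\emptyset$.
> 2. Form the extended responses from $\mathcal R$, project the features off $\mathrm{span}\,\mathcal R$, and draw the seeds.
> 3. For each advice string of at most $(\log\log d)^3$ bits:
>    - run its phases, for at most $\log^2d$ steps in total;
>    - form $\theta^0$ as the prescribed combination of $\mathcal R$ and the $v_s$;
>    - run $\lceil\log^2d\rceil$ iterations of ILTS from $\theta^0$ on the original features.
> 4. Add to $\mathcal R$ every output that fits a held-out sample exactly.
> 5. If $\mathcal R$ grew, return to step 2. Otherwise output $\mathcal R$.

**Theorem 7 (global recovery).** If $\alpha>\max\{\alpha^\star,1/\tau_m\}$, then w.h.p. Algorithm 1 outputs exactly $\{\theta_1,\dots,\theta_m\}$, in $d^{3+o(1)}$ arithmetic operations. A variant is a product algorithm with budget $d^{o(1)}$ that recovers every component to error $d^{-\omega(1)}$.

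**Theorem 8 (lower bound).** Let $\alpha<\alpha^\star$, and let the components be rotated uniformly at random. There are $j\in[m]$ and $c>0$ with the following property. For every product algorithm with budget $o(d/\log d)$, w.h.p. each of its $m$ outputs is at distance at least $c$ from $\theta_j$. This holds even if the algorithm knows $G$ and $\tau$.

For linearly independent components we have $\alpha^\star\ge1/\tau_m$, so the two theorems match.

## 6 The Value of the Threshold

Define
$$\alpha_m=\tfrac18\Big(m-3+\sqrt{(m+1)^2+8}\Big)^2=\tfrac12(m-1)^2+2+O(1/m).$$

**Theorem 9.**

(i) For every $G$, we have $\alpha^\star\le e^2\max_j\tau_j^{-2}\sum_{l\ge j}\tau_l$. For equal weights, $\alpha^\star\le(m+2)^2$.

(ii) Let $G=I_m$, with equal weights. Then $\alpha^\star\ge\alpha_m$. If $\alpha<\alpha_m$ and the components are rotated uniformly at random, every unit vector $v$ output by a product algorithm with budget $o(d/\log d)$ satisfies $\langle v,\theta_j-\theta_l\rangle=o(1)$ for all $j,l$.

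(iii) There is an absolute constant $m_0$ such that in case (ii), $\alpha^\star=\alpha_m$ for all $m\ge m_0$.

In the orthonormal case, finding a starting point therefore costs about $m/2$ times as many samples as converging from one.

## 7 Discussion

ILTS works locally down to the identifiability limit. Any further samples that iterative methods need are spent on finding a starting point, and Definition 3 gives their exact number.

The result has limits. The lower bound concerns product algorithms, and not all polynomial-time algorithms. The instance is fixed as $d$ grows, and we give no rate of convergence. The enumeration of advice makes Algorithm 1 impractical. We do not treat noise or the adversarial corruptions of [17].

Finally, for equal weights, Theorem 9 places the largest threshold over all Gram matrices between $(\frac12+o(1))m^2$ and $(1+o(1))m^2$. We expect $\frac12$ to be the right constant, but have not proved this.

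## A Supporting Lemmas

Fix a proper $A$. In the setting of Definition 2, put
$$H=\mathrm{Cov}(w\mid Y,\omega)\,\Gamma^{-1}-I .$$

**Lemma 10.** On bounded sets of $\Gamma\succeq I$, the function $\eta$ is smooth in its continuous arguments, grows at most linearly, and has derivatives of polynomial growth. The map $F$ is $C^1$, with
$$F'(\Gamma)[D]=\mathbb E[HDH^\top],\qquad \operatorname{tr}F(\Gamma)\le\sum_{j\in A}\frac{\tau_j\|u_j\|^2}{\sigma_j^2(\Gamma)}.$$
In particular, $F$ is monotone in the semidefinite order.

*Proof.* On $\{J\notin A\}$, both $\eta$ and $H$ vanish. On $\{J\in A\}$, the density of $y$ given $\omega$ and the last block of $Y$ is
$$p=\sum_{j\in A}\tau_j\,\varphi_{\sigma_j}\big(y-y_j^0-\langle u_j,\omega\rangle\big),$$
where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Differentiating the Gaussian law of $z$ in its mean gives $\eta=\nabla_\omega\log p$ and $\nabla^2_\omega\log p=H\Gamma$.

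Thus $\eta$ is the posterior average of $u_J(y-y_J^0-\langle u_J,\omega\rangle)/\sigma_J^2$. This gives the growth bounds, which justify differentiation under the integral. Jensen's inequality gives the trace bound.

Move along $\Gamma+sD$, and put $E=\Gamma^{-1}D\Gamma^{-1}$. At $s=0$, the covariance of $\omega$ increases at rate $E$ and that of $z-\omega$ decreases at rate $E$. So $\mathcal D=\partial_s+\frac12\operatorname{tr}(E\nabla_\omega^2)$ annihilates $p$ and $\nabla p$. The derivative of $F$ is the expectation of $\int\mathcal D(\nabla p\nabla p^\top/p)\,dy$. By the chain rule,
$$\mathcal D\big(\nabla p\nabla p^\top/p\big)=p\,(\nabla^2\log p)\,E\,(\nabla^2\log p)=p\,HDH^\top.\qquad\square$$

Let $\rho(\Gamma)$ be the spectral radius of $F'(\Gamma)$ on symmetric matrices. This map preserves the semidefinite cone. By the Perron–Frobenius theorem for cones, it has a nonzero semidefinite eigenvector with eigenvalue $\rho(\Gamma)$.

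**Lemma 11.**

(i) If $\Gamma\succeq I+\alpha F(\Gamma)$ and $\alpha\rho(\Gamma)<1$, there are $\alpha$-barriers arbitrarily close to $\Gamma$.

(ii) If $\alpha>\alpha_A$ and $\Delta(\Gamma)=0$, then $\alpha\rho(\Gamma)>1$.

(iii) If $\alpha<\alpha_A$, there is an $\alpha$-barrier $\Gamma$ with $\alpha\rho(\Gamma)<1$. For some $s>0$, it is the limit of the iteration $\Gamma\mapsto(1+s)I+\alpha F(\Gamma)$ started at $I$.

*Proof.* (i) The matrix $D=\sum_{i\ge0}(\alpha F'(\Gamma))^i[I]$ satisfies $D=I+\alpha F'(\Gamma)[D]\succeq I$. For small $\epsilon>0$,
$$I+\alpha F(\Gamma+\epsilon D)\preceq\Gamma+\epsilon(D-I)+o(\epsilon)I\prec\Gamma+\epsilon D .$$

(ii) If $\alpha\rho(\Gamma)\le1$, then (i) gives an $\alpha'$-barrier for every $\alpha'<\alpha$. This contradicts $\alpha>\alpha_A$.

(iii) Take any $\alpha$-barrier $\bar\Gamma$. For all small $s>0$, the iteration increases and stays below $\bar\Gamma$. Its limit $\Gamma(s)$ is a barrier and is monotone in $s$. So it is differentiable at some $s$, with $\dot\Gamma\succeq0$ and $\dot\Gamma=I+\alpha F'(\Gamma)[\dot\Gamma]$. Hence $\dot\Gamma\succ0$ and $\alpha F'(\Gamma)[\dot\Gamma]\prec\dot\Gamma$, which gives $\alpha\rho<1$. $\square$

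**Lemma 12.** Let $\Lambda$ be a linear map on a finite-dimensional real space, with spectral radius greater than one. There are $\lambda>1$, $c_0>0$ and a Lipschitz, positively homogeneous function $\psi$, positive somewhere, such that
$$\psi(\Lambda B)\ge\lambda\psi(B)+2c_0\|B\|\quad\text{for all }B.$$

*Proof.* Choose $\lambda>1$ below the spectral radius and different from the modulus of every eigenvalue. Write $B=B^++B^-$ along the invariant subspaces with moduli above and below $\lambda$. In suitable norms, $\Lambda$ expands the first by more than $\lambda$ and the second by less than $\lambda$. Take $\psi(B)=|B^+|-|B^-|$ in these norms. $\square$

## B Proof in Section 4

### Proof of Theorem 4

Let $I_j=\{i:J_i=j\}$, $K=\lfloor\kappa n\rfloor$ and $e=y-X\theta_j$. The vector $e$ vanishes on $I_j$. W.h.p. $\|e\|=O(\sqrt n)$, and $|e_i|\ge n^{-2}$ for all $i\notin I_j$.

**(I) A uniform event.** Consider disjoint sets $S_0\subseteq I_j$ and $B\subseteq[n]$, with $|I_j\setminus S_0|\le3K$ and $|B|\le2K$. Put $C_0=X_{S_0}^\top X_{S_0}$.

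Since $\alpha\tau_j>1$, there is $c>0$ such that, for all small $\kappa$, we have $C_0\succeq cdI$ except with probability $e^{-\Omega(d)}$. Then $\mu=\operatorname{tr}C_0^{-1}\le1/c$.

Put $\epsilon=1/(4+2/c)$. The matrix $X_B$ is independent of $C_0$. Bernstein's inequality and a net give
$$X_BC_0^{-1}X_B^\top=\mu I+E,\qquad\|E\|_{\rm op}\le\epsilon, \tag{3}$$
except with probability $9^{2K}e^{-\Omega(d)}$. The constants in $\Omega(d)$ do not depend on $\kappa$, and there are $e^{O(n\kappa\log(1/\kappa))}$ pairs $(S_0,B)$. Fix $\kappa$ so small that these bounds hold w.h.p. for all pairs.

**(II) The pool.** At most $4r\|X\|_{\rm op}^2=O(rn)$ samples have $|\langle x_i,\theta^0-\theta_j\rangle|>\sqrt r$. W.h.p. $O(\sqrt r\,n)$ samples outside $I_j$ have $|e_i|\le2\sqrt r$. For small $r$, the pool $\mathcal P$ therefore differs from $I_j$ in at most $K$ samples, for every allowed $\theta^0$.

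**(III) Contraction.** Let $S$ be a retained set, $\theta'$ its least-squares fit, and $S'$ the next retained set. Put
$$O=\mathcal P\setminus I_j,\qquad B=O\cup(\mathcal P\setminus S'),\qquad S_0=S\setminus B .$$
Then (3) applies. Let $\varrho=y-X\theta'$. Let $\zeta\in\mathbb R^B$ equal $(I+X_{B\cap S}C_0^{-1}X_{B\cap S}^\top)^{-1}e_{B\cap S}$ on $B\cap S$, and zero elsewhere. Note that $\|\zeta\|\le\|e_S\|$.

The Woodbury identity gives $X_B(\theta'-\theta_j)=(\mu I+E)\zeta$ and $\varrho=\zeta$ on $B\cap S$. Hence
$$e_i=(1+\mu)\varrho_i+(E\zeta)_i\ \text{ on }B\cap S,\qquad e_i=\varrho_i+(E\zeta)_i\ \text{ on }B\setminus S.$$
In particular, $\|\varrho_{B\cap I_j}\|\le\epsilon\|e_S\|$.

We now pair samples as in [3, 17]. Exactly $K\ge|O|$ samples are discarded. So $\mathcal P\setminus S'$ contains at least $|O\cap S'|$ samples of $I_j$, and their residuals are at least as large as every retained one. Therefore $\|\varrho_{O\cap S'}\|\le\epsilon\|e_S\|$, and
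$$\|e_{S'}\|\le(2+\mu)\epsilon\|e_S\|\le\tfrac12\|e_S\|.$$
After $O(\log d)$ iterations, $\|e_S\|<n^{-2}$. Then $S\subseteq I_j$, and the fit is $\theta_j$. $\square$

## C Proofs in Section 5

### C.1 Proof of Lemma 5

Write $U_t=\Pi_t^\perp U$. By construction $P_tX\Pi_t^\perp=0$. We maintain two facts by induction.

1. Given $\mathcal F_t$ and $U$, the restriction of $P_t^\perp X$ to the orthogonal complement of $\mathrm{span}(U,v_1,\dots,v_t)$ is standard Gaussian. This is Gaussian conditioning on adaptively chosen linear measurements.
2. Given $\mathcal F_t$, the matrix $U_t$ is uniform among frames orthogonal to $v_1,\dots,v_t$ with Gram matrix $\Sigma_t$.

Drop the index $t-1$ from $W,\Sigma,\Gamma$, and the index $t$ from $a,v,h,\chi,g,b,N$.

In a left step, $\Pi_{t-1}^\perp X^\top a=U_{t-1}h+\tilde v$. By fact 1, $\tilde v$ is standard Gaussian in a space of dimension $d-k-t+1$. Put $\chi=\|\tilde v\|$. Then $X\tilde v=\chi^2a+\chi P_t^\perp g$ for a fresh Gaussian $g$; we draw its unused part $P_tg$ independently. Since $N^2=h^\top\Sigma h+\chi^2$,
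$$v=\frac{U_{t-1}h+\tilde v}{N},\qquad Xv=\frac{W\Sigma h+\chi^2a+\chi P_t^\perp g}{N}. \tag{4}$$
The frame $(U_{t-1},\tilde v/\chi)$ is uniformly rotated, independently of $(\chi,g)$. This gives the claim about $v$ and preserves fact 2.

In a right step, fact 2 shows that $v$ is positioned relative to $U_{t-1}$ like a uniformly random direction. Multiplying it by an independent Gaussian length gives (4), with $h=\Gamma^{1/2}\xi_t$ and $a=0$. Fact 2 is again preserved.

In both cases $c_t=\Sigma h/N$. Also $P_tXv=Na$, because $a^\top Xv=N$ in a left step and $P_{t-1}Xv=0$. This proves (2).

The Sherman–Morrison formula applied to $\Sigma_t=\Sigma-c_tc_t^\top$ gives $\Gamma_t=\Gamma+bb^\top$. Hence $c_t^\top\Gamma_t=Nh^\top/\chi^2$. Finally,
$$W_t=(W\Sigma-Xv\,c_t^\top)\Gamma_t=W+\frac{(W\Sigma h-NXv)\,h^\top}{\chi^2},$$
and (4) gives (1). $\square$

### C.2 Proof of Lemma 6

The vectors $g_s$ are i.i.d. and independent of $Z$ and the extended responses. W.h.p. $Z$ and $[g_1,\dots,g_T]$ have operator norm $O(\sqrt n)$, and $\chi_s=(1+o(1))\sqrt d$ for all $s$. By (1), $\sum_{s\le t}\|b_s\|^2\le L$. Also $W_t=P_t^\perp\bar W_t$, by (1) and $P_tW_t=0$.

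**Part (a).** For deterministic $b_1,\dots,b_t$, the rows $(Y_i,\omega_{t,i},w_{t,i})$ are i.i.d. and sub-Gaussian. They have the law of Definition 2, because $\mathrm{Cov}(w)=\Gamma_t$ and $\mathrm{Cov}(\omega,w)=I-\Sigma_t\Gamma_t=0$.

If $f$ is bounded and Lipschitz, or is the squared norm, a fixed deviation has probability $e^{-\Omega(n)}$. These averages are Lipschitz in $(b_s)$. A net of size $e^{O(T)}$ therefore makes the convergence uniform over all $(b_s)$ with $\sum\|b_s\|^2\le L$. Weak convergence together with convergence of second moments gives uniform integrability, and hence the claim for general $f$.

**Part (b).** Define
$$\bar o_s=\gamma_s\big((Z-\Omega_{s-1})b_s+g_s\big). \tag{5}$$
By (2), $Xv_s=N_sa_s+P_s^\perp\bar o_s$. Using $\Sigma_sb_s=\gamma_s^2\Sigma_{s-1}b_s$, we also get
$$\Omega_s=\Omega_{s-1}+\bar o_sc_s^\top. \tag{6}$$
The algorithm's view is thus a function of the extended responses and the *transcript* $(v_s,N_s,\bar o_s)_s$. We include $N_s$ only for left steps.

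*A reference experiment.* Fix $t$ and one of the $e^{o(d)}$ algorithms. Fix deterministic vectors $b_1,\dots,b_t\in d^{-10}\mathbb Z^k$ with $\operatorname{tr}\Gamma_t\le L+1$.

Draw $Z$ and the extended responses from the model, and generate $\bar o_s$ by (5) and (6). In left steps, draw $v_s$ uniformly as in Lemma 5 and draw $N_s^2$ uniformly from $[0,d^2]$. Let the algorithm choose its queries from this transcript.

In this experiment the rows are i.i.d. Within a row,
$$\mathrm{Cov}(w_s,\bar o_s)=\gamma_s(\Gamma_{s-1}\Sigma_{s-1}b_s-b_s)=0 .$$
The later $g$'s are independent of $\bar o_s$, so $w_t$ is independent of $(\bar o_s)_{s\le t}$. These observations determine $\omega_t$, and $z=\omega_t+\Sigma_tw_t$.

Now condition on the extended responses, the transcript and the algorithm's randomness. The rows of $\bar W_t$ are independent, with means given by $M_t$, and $P_{t+1}$ is fixed.

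Fix $\epsilon>0$, and split each row as $w\mathbf 1\{\|w\|\le R\}+w\mathbf 1\{\|w\|>R\}$. For a large constant $R$, the second parts and their conditional means have total squared norm at most $\epsilon^2n$, except with unconditional probability $e^{-\Omega(n)}$. This follows from Jensen's and Bernstein's inequalities.

The centered first parts are bounded and conditionally independent. By Hoeffding's inequality and a net of size $5^{k(t+1)}$, their image under $P_{t+1}$ has norm at most $\epsilon\sqrt n$, except with probability $e^{-\Omega(n)}$. So in every reference experiment,
$$\Pr\big[\|P_{t+1}(\bar W_t-M_t)\|>3\epsilon\sqrt n\big]\le e^{-\Omega(n)}. \tag{7}$$

*Change of measure.* In the real run, draw in advance the pairs $(\xi_s,\chi_s)$ to be used in right steps, and condition on them. Each $b_s$ is then a function of $Z$, the queries and the transcript. Indeed, in a left step $N_s^2=h_s^\top\Sigma_{s-1}h_s+\chi_s^2$ determines $\chi_s$.

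W.h.p. the matrix of extended responses and all of $Z,\Omega_s,\bar o_s,N_s$ have norm $O(\sqrt n)$. Restrict to this event. Restrict further to the event that the run follows the fixed algorithm and that its $b_s$ round to the fixed grid vectors. We compare the real and reference densities one step at a time.

- The conditional law of $v_s$ is the same.
- The real conditional density of $N_s^2$ is at most one, so the ratio is at most $d^2$.
- The conditional laws of $\bar o_s$ are Gaussian. Their means and scales differ by $O(d^{-7})$, so the density ratio is at most $2$.

The total ratio is at most $(2d^2)^T$. By Lemma 10, rounding changes $\bar W_t=(Z-\Omega_t)\Gamma_t$ and $M_t$ by $o(1)$.

There are $d^{O(T)}e^{o(d)}$ choices of $t$, grid vectors and algorithm. Since $T\log d=o(d)$, summing (7) over them with the factor $(2d^2)^T$ proves (b).

**Parts (c) and (d).** By (1),
$$P_t\bar W_t=\bar W_t-W_t=\sum_{s\le t}(\chi_sa_s-P_sg_s)\,b_s^\top .$$
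In the basis of the nonzero $a_s$, the matrix $[P_sg_s]_s$ consists of rows of a triangular $T\times T$ Gaussian matrix. Its operator norm is therefore $o(\sqrt n)$, and
$$\Big\|P_t\bar W_t-\sqrt d\sum_{s\le t}a_sb_s^\top\Big\|=o(\sqrt n). \tag{8}$$
Since $Z-W_t\Sigma_t=X\Pi_tU=\sum_sXv_sc_s^\top$, this proves (d).

Right steps up to time $t+1$ contribute $o(1)$ to $\sum_s\|b_s\|^2$. So (8) gives
$$\Gamma_t-I=\tfrac1d\bar W_t^\top P_t\bar W_t+o(1). \tag{9}$$
In a left step, $b_{t+1}=\bar W_t^\top a_{t+1}/\chi_{t+1}$. Hence also $\Gamma_{t+1}-I=\frac1d\bar W_t^\top P_{t+1}\bar W_t+o(1)$.

By (b), we may replace $\bar W_t$ by $M_t$ in both formulas. By (a), $\frac1dM_t^\top M_t=\alpha F(\Gamma_t)+o(1)$. This proves (c). $\square$

### C.3 Proof of Theorem 8

Choose a proper $A$ with $\alpha<\alpha_A$, and an $\alpha$-barrier $\bar\Gamma$. Give the algorithm the components outside $A$ and the extended responses. The frame $U$ is then uniform in $\mathcal K_A^\perp$, so Section 5.1 applies. Append the outputs, projected onto $\mathcal K_A^\perp$, as further queries.

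Apply Lemma 6 with $L=\operatorname{tr}\bar\Gamma$. If $\Gamma_t\preceq\bar\Gamma$, then part (c) and the monotonicity of $F$ give
$$\Gamma_{t+1}\preceq I+\alpha F(\bar\Gamma)+o(1)I\preceq\bar\Gamma .$$
The error term is uniform in $t$, so w.h.p. $\Gamma_t\preceq\bar\Gamma$ throughout. Every output is then at distance at least $\sigma_j(\bar\Gamma)>0$ from $\theta_j$, for each $j\in A$. $\square$

### C.4 Proof of Theorem 7

A false candidate fits a held-out sample with probability zero, and w.h.p. each component has a held-out sample. There are finitely many sets $A$. By Theorem 4, it suffices to show the following for each fixed $A$ and each constant $r>0$:

> W.h.p. some advice string produces $\theta^0$ within $2r$ of some $\theta_j$ with $j\in A$.

If $A$ is not proper, some such $\theta_j$ is a fixed linear combination of the known components, and the advice supplies its coefficients. So let $A$ be proper. The algorithm commutes with rotations, so we may take $U$ uniform.

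We choose the advice as the run proceeds, using the history. Step (IV) checks that it is short, which makes the run admissible. (We abandon the run if it would exceed the limits in Algorithm 1.)

**(I) The plan.** Stop as soon as $\min_{j\in A}\sigma_j(\Gamma_t)<r$. Put $L=2k+\alpha\max_j\|u_j\|^2/r^2$. By Lemmas 6(c) and 10, up to and including the stopping time, $\Gamma_t$ lies in the compact set
$$\mathcal C=\{\Gamma\succeq I:\operatorname{tr}\Gamma\le L\}.$$

We show that each $\Gamma^\circ\in\mathcal C$ has a neighborhood of one of two kinds. Either it is w.h.p. never visited, or one phase started in it, with a fixed function, raises $\operatorname{tr}\Gamma$ by a positive constant unless the run stops first. Finitely many neighborhoods cover $\mathcal C$. So the run stops after $O(1)$ phases.

If $\Delta(\Gamma^\circ)$ has a negative eigenvalue, Lemma 6(c) shows that a neighborhood is never visited. Two cases remain. In both, assume that $\|\hat\Omega-\Omega_t\|=o(\sqrt n)$ at the start of the phase; step (IV) ensures this.

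**(II) The case $e^\top\Delta(\Gamma^\circ)e=\delta>0$ for a unit vector $e$.** Use a score phase, with $f$ close in $L^2$ to $\langle e,\eta(\cdot\,;\Gamma^\circ)\rangle$. Put $\phi=M_te$.

By Lemma 6(c), $\|P_t^\perp\phi\|^2/d$ is close to $\delta$ near $\Gamma^\circ$. By part (a), $\langle(\bar W_t-M_t)e,\phi\rangle=o(n)$. With part (b), this gives
$$\langle\bar W_te,P_t^\perp\phi\rangle=\|P_t^\perp\phi\|^2+o(n).$$
By part (a), the choice of $f$ and of the neighborhood makes $a_{t+1}$ as close as we wish to $P_t^\perp\phi/\|P_t^\perp\phi\|$. Thus
$$\langle e,b_{t+1}\rangle=\langle\bar W_te,a_{t+1}\rangle/\chi_{t+1}\ge\sqrt\delta/2 .$$
The trace rises by at least $\delta/4$.

**(III) The case $\Delta(\Gamma^\circ)=0$.** Here we use an amplification phase. All expectations in this step are taken at $\Gamma^\circ$.

*Choice of $\Phi$.* By Lemma 11(ii), $\rho=\rho(\Gamma^\circ)>1/\alpha$. Write a semidefinite eigenvector of $F'(\Gamma^\circ)$ as $RR^\top$, where $R\in\mathbb R^{k\times p}$ has full column rank. Then
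$$\mathbb E[HRR^\top H^\top]=\rho RR^\top .$$
This forces the columns of $HR$ into the range of $R$ almost surely. So $HR=\sqrt\rho\,R\Phi^\circ$ for a matrix function $\Phi^\circ$ with $\mathbb E[\Phi^\circ\Phi^{\circ\top}]=I$.

The linear map
$$\Lambda B=\sqrt\alpha\;\mathbb E[HB\Phi^{\circ\top}]$$
on $k\times p$ matrices satisfies $\Lambda R=\sqrt{\alpha\rho}\,R$. Let $\psi,\lambda,c_0$ be given by Lemma 12, and put $\epsilon=c_0/\mathrm{Lip}(\psi)$.

We first choose $\Phi$ close to $\Phi^\circ$ in $L^2$. We then choose a small neighborhood of $\Gamma^\circ$ and a small constant $\beta$. Below, "small" means as small as we wish through these choices.

*The start of the phase.* Write $W$ and $\Sigma$ for the values at the starting time $t$. We have
$$W=(\bar W_t-M_t)-P_t(\bar W_t-M_t)+P_t^\perp M_t .$$
By Lemma 6(b) and (c), the last two terms are small compared with $\sqrt n$. By part (a), up to small errors,
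$$\tfrac1n\big(W^\top D_{cc'}W\Sigma-\operatorname{tr}(D_{cc'})I\big)\approx\mathbb E[\Phi^\circ_{cc'}H],\qquad \tfrac1n\sum_{c'}\operatorname{tr}(D_{cc'}D_{c''c'})\approx\mathbf 1\{c=c''\}. \tag{10}$$

*One round.* Let $B_\ell\in\mathbb R^{k\times p}$ collect the vectors $b_s$ of round $\ell$. End the phase once $\sum_\ell\|B_\ell\|^2>\beta^2$; by (1), the trace has then risen by $\beta^2$. We claim that until then,
$$\|B_{\ell+1}-\Lambda B_\ell\|\le\epsilon\|B_\ell\|+\nu_\ell, \tag{11}$$
where $\nu_\ell\ge0$ has conditional mean $O(d^{-1/2})$ at the start of round $\ell$.

Let $W^{(\ell)}$ be the value of $W_s$ at the start of round $\ell$. Index the steps of the round by $c$, and write $g_c^\perp$ for $P_s^\perp g_s$. The matrix with columns $\chi_sa_s+P_s^\perp g_s$ has operator norm $O(\sqrt n)$. So by (1), every $W_s$ so far in the phase is within $O(\beta\sqrt n)$ of $W$. By (1) and (2),
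$$o_c=\gamma_cg_c^\perp+W\Sigma b_c+O(\beta\sqrt n\,\|B_\ell\|),\qquad \gamma_c=1+O(\beta^2),$$
$$W^{(\ell+1)}=W^{(\ell)}-\sum_c(\chi_ca_c+g_c^\perp)\,b_c^\top .$$

All queries of the round are fixed before its Gaussians are drawn. Let $P$ project onto the span of all queries up to the end of the round. Let $D$ be one of the $D_{cc'}$ or a product of two of them. W.h.p., in all of the at most $\log^2d$ rounds,
$$g_c^{\perp\top}Dg_{c'}^\perp=\mathbf 1\{c=c'\}\operatorname{tr}D+o(n),\qquad\|PDg_c^\perp\|+\|Pg_c^\perp\|=o(\sqrt n). \tag{12}$$
Multiplying out gives
$$W^{(\ell+1)\top}Do_c=\big(W^\top DW\Sigma-\operatorname{tr}(D)I\big)b_c+\gamma_cW^{(\ell)\top}Dg_c^\perp+O\big((\beta+o(1))\,n\|B_\ell\|\big). \tag{13}$$
The vector $W^{(\ell)\top}Dg_c^\perp$ is conditionally Gaussian, with expected norm $O(\sqrt n)$.

By (10) and (12), the $p$ vectors $n^{-1/2}P^\perp\sum_{c'}D_{cc'}o_{c'}$ have a Gram matrix close to $I$. Orthonormalizing them therefore multiplies them by a matrix close to $I$. The projection $P^\perp$ does not affect their inner products with $W^{(\ell+1)}$.

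By (1) and (12), the changes of $W_s$ inside round $\ell+1$ alter $B_{\ell+1}$ by only $o(\|B_{\ell+1}\|)$. Now apply (13) to each $D_{cc'}o_{c'}$, sum over $c'$, divide by $\sqrt{nd}$, and use (10). This gives (11), with $\nu_\ell$ a constant times $\max_{D,c}\|W^{(\ell)\top}Dg_c^\perp\|/n$.

*Growth.* By (9) and Lemma 6(a),
$$\tfrac1nW^\top W=\Gamma_t-(\Gamma_t-I)/\alpha+o(1)\succeq(1-o(1))I,$$
since $\alpha>1$. For each seed, $\sqrt d\,B_0$ is therefore a uniformly nondegenerate Gaussian matrix, up to relative error $o(1)$. The function $\psi$ is positive on an open cone, and the number of seeds tends to infinity. So the advice can select a seed with $\sqrt d\,\psi(B_0)\to\infty$ in probability.

Fix $\lambda_1\in(1,\lambda)$. By Markov's inequality and a geometric sum, w.h.p.
$$\mathrm{Lip}(\psi)\,\nu_\ell\le(\lambda-\lambda_1)\lambda_1^\ell\,\psi(B_0)\quad\text{for all }\ell .$$
Induction using (11) and Lemma 12 then gives
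$$\psi(B_{\ell+1})\ge\lambda_1\psi(B_\ell)+c_0\|B_\ell\|.$$
Since $\|B_\ell\|^2\le L$, the phase ends after $O(\log d)$ rounds, and $\sum_\ell\|B_\ell\|=O(1)$.

**(IV) The advice is short.** At every stage of the run there have been $O(\log d)$ steps, and $\sum_s\|c_s\|\le\sum_s\|b_s\|=O(1)$.

Round the coordinates of these vectors, and of $\Sigma_t$, toward zero to multiples of $1/\lceil\log\log d\rceil$. The total Euclidean error is $o(1)$, and only $O(\log\log d)$ entries remain nonzero. They can be encoded in $O((\log\log d)^2)$ bits. By Lemma 6(d) and $\|X\|_{\rm op}=O(\sqrt n)$, they give $\|\hat\Omega-\Omega_t\|=o(\sqrt n)$.

The functions come from a fixed finite list, and the remaining choices take $O(\log\log d)$ bits. At the stopping time, the same rounding gives the projection of $\theta_j$ onto $\mathcal K_A+\mathrm{span}(v_s)$ up to $o(1)$. This is the required $\theta^0$.

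There are $d^{o(1)}$ advice strings, and each costs $d^{3+o(1)}$ operations. This proves the first claim.

**(V) Using only products.** Put $\delta=\exp(-\log^3d)$. Replace each least-squares fit by $\lceil\log^4d\rceil$ gradient steps, with step size $1/(4(n+d))$.

For the correct advice, the systems have bounded condition number by Appendix B, so each fit has error at most $\delta$. The contraction in Appendix B gains an additive term $d^{O(1)}\delta$, which is far below $n^{-2}$. So ILTS still ends within $\delta$ of $\theta_j$.

Accept a candidate if it fits a held-out sample to within $\sqrt\delta$, and merge accepted candidates closer than $1/d$. There are $d^{o(1)}$ possible candidates over all stages. By Gaussian anti-concentration, w.h.p. every accepted one is within $d\sqrt\delta$ of a component. Thresholding its residuals at $n^{-3}$ identifies the samples of that component exactly.

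It remains to see that these errors do not disturb later stages. The correct run has $O(\log d)$ steps. Each consists of Lipschitz maps, products, and divisions by norms that are at least $d^{-O(1)}$. So errors grow by a factor $e^{O(\log^2d)}$, and $\theta^0$ changes by $o(1)$. The total number of products is $d^{o(1)}$. $\square$

## D Proof in Section 6

### D.1 A test for stable barriers

Let $\Gamma$ be an $\alpha$-barrier for $A$ with $\alpha\rho(\Gamma)<1$. Fix $j\in A$ and put
$$t=\big(y-y_j^0-\langle u_j,\omega\rangle\big)/\sigma_j .$$
Given $J=l\in A$, this is a centered Gaussian with standard deviation $R_l\ge\sigma_l/\sigma_j$, and $R_j=1$.

Let $\mathsf N$ be standard normal. Let $g$ be smooth with bounded derivatives, with $|g|\le1$ and $\mathbb Eg''(R\mathsf N)\ge0$ for all $R$. We claim that
$$\tau_j\,\mathbb Eg''(\mathsf N)\le\frac1\alpha+\Big(\frac1\alpha\sum_{l\in A}\tau_l\,\mathbb E\,g(R_l\mathsf N)^2\Big)^{1/2}. \tag{14}$$

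Put $\xi=\Gamma^{-1/2}w$, $\mu=\mathbb E[\xi\mid Y,\omega]$ and $K=\mathrm{Cov}(\xi\mid Y,\omega)-I$. The barrier inequality gives $\mathbb E[\mu\mu^\top]\preceq I/\alpha$.

Since $H=\Gamma^{1/2}K\Gamma^{-1/2}$, the map $F'(\Gamma)$ is similar to the self-adjoint map $D\mapsto\mathbb E[KDK]$. Hence $\mathbb E(v^\top Kv)^2\le1/\alpha$ for every unit vector $v$.

Take $v=\Gamma^{-1/2}u_j/\sigma_j$. Gaussian integration by parts gives
$$\mathbb E\big[\mathbf 1_{J\in A}\,g(t)\,(\langle v,\xi\rangle^2-1)\big]=\sum_{l\in A}\tau_l\frac{\langle v,\Gamma^{-1/2}u_l\rangle^2}{\sigma_j^2}\,\mathbb Eg''(R_l\mathsf N)\ge\tau_j\,\mathbb Eg''(\mathsf N).$$
The left side equals $\mathbb E[\mathbf 1_{J\in A}\,g(t)(v^\top Kv+\langle v,\mu\rangle^2)]$. The Cauchy–Schwarz inequality now gives (14).

### D.2 Proof of Theorem 9(i)

Let $\alpha<\alpha_A$, and take $\Gamma$ from Lemma 11(iii). Use $g(t)=-\cos(\sqrt2\,t)$, for which
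$$\mathbb Eg''(R\mathsf N)=2e^{-R^2},\qquad\mathbb E\,g(R\mathsf N)^2=\tfrac12\big(1+e^{-4R^2}\big).$$

For general weights, take $j=\min A$. Then (14) gives $2\tau_j/e\le1/\alpha+(\sum_{l\ge j}\tau_l/\alpha)^{1/2}$. This fails if $\alpha>e^2\tau_j^{-2}\sum_{l\ge j}\tau_l$.

For equal weights, take the $j\in A$ with the smallest $\sigma_j$, so that every $R_l\ge1$. Then (14) gives $0.73/m\le1/\alpha+0.72/\sqrt\alpha$. This fails if $\alpha\ge(m+2)^2$. $\square$

### D.3 Proof of Theorem 9(ii)

Take $A=[m]$, let the $u_j$ be the coordinate vectors, and put $\bar m=m-1$. Split $z=(z_0,z')$ along the all-ones direction and its complement. Then
$$\sqrt{m/\bar m}\;y=z_0/\sqrt{\bar m}+\langle s_J,z'\rangle ,$$
where $s_1,\dots,s_m\in\mathbb R^{\bar m}$ are unit vectors with pairwise inner products $-1/\bar m$. They satisfy $\sum_js_j=0$ and $\frac1m\sum_js_js_j^\top=I/\bar m$.

A permutation-invariant $\Gamma$ has two eigenvalues on these subspaces, which we write as $1/(\bar m\zeta)$ and $1/(1-q)$. Let $F_0$ and $F_1$ be the corresponding eigenvalues of $F(\Gamma)$.

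The variable $y'=(z_0-\omega_0)/\sqrt{\bar m}+\langle s_J,z'\rangle$ is a function of $(y,\omega)$. It has variance $1+\zeta$, and $\mathbb E[w_0y']=1/\sqrt{\bar m}$. By Cauchy–Schwarz,
$$F_0\ge\frac1{\bar m(1+\zeta)}. \tag{15}$$
When $q=0$, equality holds and $F_1=0$.

Define the decreasing function $h(\zeta)=(1+\zeta)(1/\zeta-\bar m)$ on $(0,1/\bar m]$. The point $\Gamma^\circ$ with $q=0$ and $h(\zeta)=\alpha$ satisfies $\Delta(\Gamma^\circ)=0$.

At $\Gamma^\circ$, the matrix $K$ of D.1 is block diagonal. With $\tilde y=y'/\sqrt{1+\zeta}$, its blocks are
$$-\frac{\zeta}{1+\zeta}\qquad\text{and}\qquad\frac{\tilde y^2-1}{\bar m(1+\zeta)}\,I .$$
Therefore
$$\alpha\rho(\Gamma^\circ)=\max\Big\{\frac{\alpha\zeta^2}{(1+\zeta)^2},\ \frac{2\alpha}{\bar m^2(1+\zeta)^2}\Big\}.$$
The first term is below one because $\alpha\le(1+\zeta)/\zeta$.

Let $\zeta_m$ solve $h(\zeta_m)=\bar m^2(1+\zeta_m)^2/2$. With $x=\bar m(1+\zeta_m)$, this equation reads $(x-\bar m)(1+x/2)=1$. Solving it gives $h(\zeta_m)=x^2/2=\alpha_m$, and $\zeta_m\le2/\bar m^2$.

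If $\alpha<\alpha_m$, then $\zeta>\zeta_m$, and the second term is below one as well. Lemma 11(i) gives barriers $\bar\Gamma$ arbitrarily close to $\Gamma^\circ$. Hence $\alpha^\star\ge\alpha_m$.

By C.3, w.h.p. every unit output $v$ satisfies
$$\langle v,\theta_j-\theta_l\rangle^2\le(u_j-u_l)^\top(I-\bar\Gamma^{-1})(u_j-u_l).$$
The right side tends to zero as $\bar\Gamma\to\Gamma^\circ$. $\square$

### D.4 Proof of Theorem 9(iii)

Suppose $\alpha_{[m]}>\alpha_m$, and set $\alpha=\alpha_m$. Lemma 11(iii) gives a permutation-invariant barrier with $\alpha\rho<1$. In the notation of D.3 it has $q>0$. By (15) it also has $h(\zeta)>\alpha$. So
$$\zeta\le\zeta_m\le2/\bar m^2,\qquad \alpha\ge\bar m^2(1+\zeta)^2/2 . \tag{16}$$
We derive a contradiction for large $m$.

**(I) The case $q>0.999$.** Here $\sigma_j^2=\frac{\bar m}m(\zeta+1-q)\le1/625$. For $l\ne j$, the triangle inequality gives $R_l\ge(\sqrt2-\sigma_j)/\sigma_j\ge25$.

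Use $g(t)=-e^{-t^2/2}$ in (14). It has $\mathbb Eg''(R\mathsf N)=(1+R^2)^{-3/2}$ and $\mathbb E\,g(R\mathsf N)^2=(1+2R^2)^{-1/2}$. We obtain
$$\frac{2^{-3/2}}m\le\frac2{\bar m^2}+\frac1{\bar m}\sqrt{\frac2m+\frac2{25}} .$$
This is false for large $m$, since $2^{-3/2}>\sqrt2/5$.

**(II) The case $q\le0.999$.** Put $\tilde q=q/(1+\zeta)$ and $\tilde\omega=\omega'/\sqrt q$. Let $\mathbb E_0$ treat $\tilde y$ and $\tilde\omega$ as independent standard Gaussians. By Mehler's formula, their true joint density relative to $\mathbb E_0$ is
$$\mathcal L=1+\sum_{i\ge2}\tilde q^{\,i/2}\,\mathsf h_i(\tilde y)f_i(\tilde\omega),\qquad f_i=\frac1m\sum_j\mathsf h_i(\langle s_j,\tilde\omega\rangle),$$
where the $\mathsf h_i$ are the orthonormal Hermite polynomials.

Put $\pi_i=\mathbb E_0f_i^2=m^{-2}\sum_{j,l}\langle s_j,s_l\rangle^i$. Then $\mathbb E_0\|\nabla f_i\|^2=i\pi_i$. We have $\pi_2=1/\bar m$, and $(1-1/\bar m)/\bar m\le\pi_i\le1/\bar m$ for $i\ge3$. Moreover
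$$F_1=\frac{\mathcal J}{\bar mq},\qquad\mathcal J=\mathbb E_0\frac{\|\nabla_{\tilde\omega}\mathcal L\|^2}{\mathcal L}.$$

Let $V$ be the gradient in $\tilde\omega$ of the terms of $\mathcal L$ with $i\le i_0$. Then
$$\mathcal J\ge2\,\mathbb E_0\langle\nabla\mathcal L,V\rangle-\mathbb E_0\big[\mathcal L\|V\|^2\big]=\mathbb E_0\|V\|^2-\mathbb E_0\big[(\mathcal L-1)\|V\|^2\big].$$
Only the terms of $\mathcal L-1$ with $i\le2i_0$ contribute to the last expectation. Their $L^2$ norm is at most $\tilde q\sqrt{2i_0/\bar m}$. The polynomial $V$ has degree at most $2i_0$, so Gaussian hypercontractivity gives $(\mathbb E_0\|V\|^4)^{1/2}\le9^{i_0}\,\mathbb E_0\|V\|^2$. Hence
$$\mathcal J\ge\Big(1-\frac{C(i_0)\,\tilde q}{\sqrt{\bar m}}\Big)\frac{\tilde q^2}{\bar m}\Big(2+\Big(1-\frac1{\bar m}\Big)\sum_{i=3}^{i_0}i\,\tilde q^{\,i-2}\Big).$$

The full series satisfies
$$\sum_{i\ge2}i\,\tilde q^{\,i-2}=\frac{2-\tilde q}{(1-\tilde q)^2}\ge\frac{2+\tilde q}{1-\tilde q}.$$
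Choose $i_0$ large and then $m$ large. Uniformly for $\tilde q\le0.999$, each loss relative to this series is an arbitrarily small multiple of $\tilde q$. So
$$\mathcal J\ge\frac{2\tilde q^2}{\bar m}\cdot\frac{1+\tilde q/4}{1-\tilde q}.$$

The barrier inequality and (16) now give
$$\frac q{1-q}>\alpha F_1\ge q\,\frac{1+\tilde q/4}{1-\tilde q}.$$
Since $(1-\tilde q)/(1-q)=1+\tilde q\zeta/(1-q)$, this forces $\zeta>(1-q)/4\ge1/4000$. That contradicts (16) for large $m$.

**(III) Subsets.** Together with D.3, this shows that $\alpha_{[m]}=\alpha_m$ for all $m\ge m_1$, where $m_1$ is an absolute constant.

If $|A|=m'$, then $F_A$ is $m'/m$ times the information matrix of the orthonormal problem with $m'$ components. For $m'\ge m_1$ this gives $\alpha_A=m\,\alpha_{m'}/m'$. The ratio $\alpha_{m'}/m'=m'/2-1+O(1/m')$ is increasing for large $m'$, so $\alpha_A\le\alpha_m$ after enlarging $m_1$.

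For $m'<m_1$, the argument of D.2 gives $\alpha_A\le m(m'+2)^2/m'$, which is at most an absolute constant times $m$. This is below $\alpha_m$ for large $m$. Hence $\alpha^\star=\alpha_m$ for all $m\ge m_0$. $\square$
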